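\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\title{From Approximate to Exact Truthfulness\\ in Linear Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a black-box reduction from exactly truthful mechanism design to near-optimal algorithm design for welfare maximization. Values are bounded linear functions of $d$ features of the outcome, and the outcome of a decision is random and can only be sampled. The algorithm must accept weights of either sign, and must be maximal-in-range up to a sufficiently small inverse polynomial error. The resulting mechanism is dominant-strategy truthful in expectation, loses an additive $\delta$ in welfare, and runs in expected time polynomial in $d$, $1/\delta$ and the number of agents. It uses no prior and no assumption on the feasible set. For packing problems with free disposal and feasible singletons the loss can be made multiplicative, which extends a theorem of Dughmi and Roughgarden from binary to stochastic problems.

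We prove two lower bounds for reductions in this model that have small constant welfare loss. If the error of the algorithm is $d^{-c}$ with $c<1/4$, the expected number of samples is superpolynomial. For every positive error, however small, a reduction with a fixed sample budget needs $e^{\Omega(d)}$ samples. The unbounded running time of Bernoulli factories, which our reduction uses, therefore yields an exponential saving.
\end{abstract}

\section{Introduction}

We show that exact truthfulness costs only a polynomial overhead for a broad class of optimization problems under uncertainty. \emph{If welfare is a bounded linear function of $d$ features of a random outcome, and it can be maximized for weights of either sign to within any additive $\epsilon$ in time polynomial in $1/\epsilon$, then an exactly truthful mechanism achieves the same in expected polynomial time.} The mechanism needs only to run the algorithm and to simulate the outcomes of its decisions. Here and below, truthful means that honest reporting is a dominant strategy in expectation over the mechanism's coins, its samples and the outcome.

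A general way to obtain a truthful mechanism is to fix a range of lotteries and select the best one for the reported values. The selection must be exact. In stochastic optimization this is seldom possible, since the expected outcome of a plan is known only through simulation. Monte Carlo methods then give mechanisms that are approximately truthful. This difficulty was pointed out, for example, by \citet{DRY11}; see also \citet{DRVY11}.

\citet{DHKN21} showed that exact incentives can be obtained from samples. Their \emph{single-agent multiple-urns} problem asks to assign an agent to one of $m$ lotteries that can only be sampled, and they solve it with Bernoulli factories in expected time polynomial in $m$. From it they derive a reduction from Bayesian incentive compatible mechanism design to algorithm design. The running time is exponential in the dimension of the type space, and they ask for reductions with a milder dependence. The transformation of \citet{COVZ21}, which makes approximately Bayesian incentive compatible mechanisms exact, likewise takes time polynomial in the number of types. Some assumption on the algorithm is needed to do better. For arbitrary algorithms, \citet{GLT19} proved that the exponential dependence is unavoidable, and \citet{CIL12} ruled out efficient dominant-strategy reductions that preserve worst-case approximation.

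\paragraph{A Continuum of Urns.}
We assume that the algorithm is \emph{$\epsilon$-maximal-in-range}: on each unit weight vector, its expected value is within $\epsilon$ of what it would achieve for those weights if run on any other input. Every algorithm with additive error $\epsilon$ has this property. Each input defines an urn, namely the distribution of the outcome when the algorithm is run on that input and its plan is carried out. Applying the mechanism of \citet{DHKN21} to a net of these urns takes time exponential in $d$. Our main result, Theorem~\ref{thm:main}, is an exactly incentive compatible rule with welfare loss $\delta$ and expected time polynomial in $d/\delta$, whenever $\epsilon\le(\delta/(Cd))^{48}$ for an absolute constant $C$.

A rule is incentive compatible when its expected outcome is the gradient of a convex function of the report. Adding noise to the report brings the algorithm close to such a gradient. We cancel the remaining error in a rarely used branch that chooses between pairs of reference urns. This works only in directions in which the reference urns differ appreciably. In other directions the urns may differ by amounts too small to detect, and exact incentives depend on those amounts too. The main new step is a slight tilt of the selection probabilities that makes the potential convex in all of these directions at once, without measuring them.

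Several ingredients come from earlier work. Smoothing by perturbation is standard \citep{KV05} and was brought to mechanism design by \citet{DR14}. The reference urns come from the barycentric spanner algorithm of \citet{AK08}. A correction branch that uses a linear factory to choose between pairs of anchors appears in the exact rounding algorithm of \citet{PN26}, where the polytope and a ball inside it are known.

\paragraph{Black-box Reductions for Stochastic Optimization.}
Running the rule on the average report gives the mechanism announced above (Theorem~\ref{thm:multi} and Corollary~\ref{cor:scheme}). It also extends two known constructions of truthful mechanisms to outcomes that can only be sampled.

\citet{DR14} turn a fully polynomial approximation scheme for a binary packing problem into a truthful one. They use integrality to solve a perturbed instance exactly. Corollary~\ref{cor:packing} gives the same multiplicative guarantee for fractional and random outcomes, assuming free disposal and feasible singletons.

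\citet{LS11} turn an algorithm that is competitive with a linear relaxation into a truthful mechanism. They use an exact convex decomposition of the relaxed optimum. With an approximate solver for the relaxation, the method is known to give approximate truthfulness \citep{EMR16}. Corollary~\ref{cor:relax} gives exact truthfulness, at a small additive loss, although the expected outcomes that would enter the decomposition are unknown.

\paragraph{The Need for Unbounded Sampling.}
A Bernoulli factory has a small expected running time but no worst-case bound. One might suspect that this is an artifact of the method. Theorem~\ref{thm:budget} shows that in our problem it is essential. For every $\epsilon>0$, an exactly incentive compatible rule with loss at most $1/10$ and a fixed sample budget needs $e^{\Omega(d)}$ samples. We know of no earlier separation between expected and worst-case cost for exact incentives. The reason is that a fixed budget makes the incentive equalities polynomial identities in the urn distributions. They then hold even for algorithms that are far from maximal-in-range, where a hidden-direction argument applies. A variant of the argument shows that $\epsilon$ must be polynomially small in $d$, even when only the expected cost is bounded (Theorem~\ref{thm:accuracy}).

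\paragraph{Organization.}
Section~\ref{sec:basics} states the one Bernoulli factory that we use. Section~\ref{sec:problem} defines the single-agent problem, and Section~\ref{sec:rule} solves it. Section~\ref{sec:reductions} gives the multi-agent reductions and their payments. Section~\ref{sec:lower} proves the lower bounds.

\section{Basics of Factories and Estimators}
\label{sec:basics}

A \emph{$p$-coin} is a random bit with mean $p$. A Bernoulli factory turns independent $p$-coins, with $p$ unknown, into an $f(p)$-coin \citep{KO94}. We need only linear $f$, for which fast factories go back to \citet{NP05}. We count elementary operations on real numbers and uniform random draws at unit cost.

\begin{theorem}[\citealp{Huber16}]
\label{thm:linear}
Given $A>1$, $\kappa\in(0,1)$ and access to $p$-coins with $Ap\le 1-\kappa$, one can produce an $Ap$-coin with $O(A/\kappa)$ flips and operations in expectation.
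\end{theorem}

An \emph{estimator} of a number $\mu$ is a bounded random variable with mean $\mu$ of which we can draw independent copies. It may take values outside $[0,1]$.

\begin{lemma}
\label{lem:coin}
Let $A\ge2$, and let $W\in[-A,A]$ be an estimator of $\mu\in[\kappa,1-\kappa]$. Then a $\mu$-coin can be produced from $O(A^2/\kappa^2)$ copies of $W$ in expectation.
\end{lemma}
\begin{proof}
One copy gives a coin of bias $\frac12-\frac{\mu}{2A}$. Twice this bias is at most $1-\kappa/A$. Doubling by Theorem~\ref{thm:linear} and complementing gives a $(\mu/A)$-coin from $O(A/\kappa)$ copies in expectation. A second application multiplies the bias by $A$, using $O(A/\kappa)$ of these coins in expectation.
\end{proof}

Estimators can be combined in three ways.
\begin{enumerate}
\item \emph{Sums:} a linear combination of estimators estimates the same combination of their means.
\item \emph{Products:} a product of independent estimators estimates the product of their means.
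\item \emph{Averages:} if $Y$ can be sampled and $\mu(y)$ has a uniformly bounded estimator for each $y$, then drawing $Y$ and estimating $\mu(Y)$ estimates $\E\mu(Y)$.
\end{enumerate}

\section{The Single-Agent Problem with a Continuum of Urns}
\label{sec:problem}

\subsection{Problem Definition and Notation}

Let $\Ball$ and $\Sph$ be the Euclidean unit ball and unit sphere in $\R^d$. We identify an outcome with its feature vector $X\in\Ball$. An agent of type $\theta\in\Ball$ has value $\ip{\theta}{X}$, and is risk neutral and quasi-linear.

An \emph{instance} assigns to each $s\in\Sph$ an \emph{urn}, which is a distribution on $\Ball$. In applications, urn $s$ is the distribution of the outcome when an algorithm is run on weights $s$ and its plan is carried out. All maps are assumed measurable. Write $a(s)$ for the mean of urn $s$, and put
\[
h(y)=\sup_{s\in\Sph}\ip{y}{a(s)}\qquad(y\in\R^d).
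\]

\begin{definition}
An instance is \emph{$\epsilon$-maximal-in-range} ($\epsilon$-MIR) if $\ip{s}{a(s)}\ge h(s)-\epsilon$ for all $s\in\Sph$.
\end{definition}

Fix any $s_0\in\Sph$. Let $[y]=y/\|y\|$ for $y\ne0$, and let $[0]=s_0$. In an $\epsilon$-MIR instance,
\begin{equation}
\label{eq:mir}
\ip{y}{a([y])}\ge h(y)-\epsilon\|y\|\qquad\text{for all }y\in\R^d.
\end{equation}

A \emph{selection rule} receives a report $\theta\in\Ball$, adaptively draws samples from urns of its choice, and outputs an urn $S$. The agent receives a fresh draw from $S$. The \emph{allocation} is $x(\theta)=\E\,a(S)$. The rule has \emph{loss at most $\delta$} if $\ip{\theta}{x(\theta)}\ge h(\theta)-\delta$ for all $\theta\in\Ball$. It is \emph{incentive compatible} if there are payments $p$ such that
\[
\ip{\theta}{x(\theta)}-p(\theta)\ge\ip{\theta}{x(\theta')}-p(\theta')\qquad\text{for all }\theta,\theta'\in\Ball.
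\]

\begin{theorem}[\citealp{Rochet87}]
\label{thm:rochet}
A rule is incentive compatible if and only if there is a convex function $\Phi$ on $\Ball$ such that $x(\theta)$ is a subgradient of $\Phi$ at every $\theta$.
\end{theorem}

We call $\Phi$ a \emph{potential}. The line integral of $x$ along a segment is the difference of the potentials at its ends.

\subsection{Removing the Error}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. For every $d$ and every $\delta\in(0,1)$ there is a selection rule that, on every $\epsilon$-MIR instance with $\epsilon\le(\delta/(Cd))^{48}$, is incentive compatible and has loss at most $\delta$. On every report, its expected number of samples and operations is polynomial in $d/\delta$.
\end{theorem}

We have not tried to optimize the exponents. The next example shows the main obstacle.

\begin{example}
Let $d=2$. Suppose that the first coordinate of $a(s)$ ranges over an interval of length one, and the second over an interval of length $10^{-100}$. The second coordinate is irrelevant to welfare, so it is natural to ignore $\theta_2$. For a smooth rule this gives $\partial x_1/\partial\theta_2=0$. Theorem~\ref{thm:rochet} then requires $\partial x_2/\partial\theta_1=0$, which typically fails because the second coordinate depends on the selected urn. The rule must respond exactly to an effect that it cannot afford to estimate.
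\end{example}

\section{An Exactly Incentive Compatible Selection Rule}
\label{sec:rule}

It suffices to achieve loss $O(\delta)$ for $\delta\le1/2$, and then to rescale $\delta$. Let $k=\lceil C_0d/\delta\rceil$, where $C_0\ge12$ is a sufficiently large absolute constant. Constants hidden by $O(\cdot)$ are absolute and do not depend on $C_0$. Throughout the section the instance is $\epsilon$-MIR with $\epsilon\le k^{-48}$, and
\[
\alpha=1-\delta,\quad N=k^{10},\quad \lambda=k^{-22},\quad \tau=k^{-24},\quad B=k^{26},\quad \gamma=k^{-74},\quad \eta=k^{-100}.
\]

\subsection{Reference Urns}

\begin{definition}
A \emph{frame} consists of a basis $b_1,\dots,b_d$ of $\R^d$ and pairs of urns $(s_i^+,s_i^-)$ for $i=1,\dots,d$. We require that $\|b_i\|\le2$, and that the dual basis $m_1,\dots,m_d$ satisfies $\|m_i\|_\infty\le2/\tau$. Put $\Delta_i=a(s_i^+)-a(s_i^-)$. The \emph{defect} of the frame is
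\[
\max_i\ \max\Big\{\ \|b_i-\Delta_i\|/\tau,\ \ \ip{m_i}{a([m_i])-a([-m_i])}\ \Big\}.
\]
The frame is \emph{sound} if its defect is at most $3$.
\end{definition}

The rule knows the vectors $b_i$, but not the vectors $\Delta_i$ or the defect. Algorithm~\ref{alg:frame} finds a frame by the determinant-doubling method of \citet{AK08}. There $\hat a(s)$ denotes the empirical mean of a fresh batch of samples from urn $s$. To \emph{test} a frame, we evaluate its defect with fresh empirical means in place of $a$, and accept if the result is at most $5/2$. Let $q$ be the probability that a given frame is accepted.

\begin{algorithm}[ht]
\caption{Finding a frame}
\label{alg:frame}
\begin{algorithmic}[1]
\State Set $b_i=\tau e_i$ and $s_i^+=s_i^-=s_0$ for all $i$.
\Loop
\State Compute the dual basis $m_1,\dots,m_d$.
\If{$|\ip{m_i}{\tau e_j}|>2$ for some $i,j$}
\State For one such pair, set $b_i=\tau e_j$ and $s_i^+=s_i^-=s_0$.
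\Else
\State Compute $v_i=\hat a([m_i])-\hat a([-m_i])$ for every $i$.
\State If $\ip{m_i}{v_i}\le2$ for all $i$, output the frame and halt.
\State Otherwise, for one $i$ with $\ip{m_i}{v_i}>2$, set $b_i=v_i$ and $s_i^\pm=[\pm m_i]$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:frame}
With batches of a suitable size $k^{O(1)}$, Algorithm~\ref{alg:frame} always outputs a frame in time $k^{O(1)}$. With probability at least $1-\eta$, this frame is sound and has $q\ge1-\eta$. Every unsound frame has $q\le\eta$.
\end{lemma}
\begin{proof}
Replacing $b_i$ by $v$ multiplies the determinant of the basis by $\ip{m_i}{v}$. The absolute determinant starts at $\tau^d$, at least doubles with each replacement, and never exceeds $2^d$. So there are at most $d\log_2(2/\tau)$ replacements. The algorithm halts only when $\|m_i\|_\infty\le2/\tau$ for all $i$.

Call an empirical mean accurate if its Euclidean error is at most $\tau/(16\sqrt d)$. By Hoeffding's inequality, batches of size $k^{O(1)}$ make all means in one run of the algorithm, or in one test, accurate with probability at least $1-\eta$. Since $\|m_i\|\le2\sqrt d/\tau$, accurate means determine each term of the defect to within $1/4$. An accurate run therefore outputs a frame of defect at most $9/4$. (A basis vector $\tau e_j$ paired with $s_i^+=s_i^-$ has $\|b_i-\Delta_i\|/\tau=1$.) An accurate test accepts such a frame, and rejects every frame of defect greater than $3$.
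\end{proof}

Unsound frames may occur with positive probability, so an exact result cannot ignore them. Our rule will be incentive compatible for \emph{every} frame.

Fix a frame. Define the \emph{coordinates} and the \emph{residual} of urn $s$ by
\[
c_i(s)=\ip{m_i}{a(s)-a(s_0)},\qquad \rho(s)=\sum\nolimits_i c_i(s)(b_i-\Delta_i).
\]
Because the two bases are dual,
\begin{equation}
\label{eq:decomp}
a(s)-a(s_0)=\sum\nolimits_ic_i(s)\,b_i=\sum\nolimits_ic_i(s)\,\Delta_i+\rho(s).
\end{equation}
For every frame, $|c_i(s)|\le4\sqrt d/\tau$ and $\|b_i-\Delta_i\|\le4$. Since $k\ge12d$, this gives
\begin{equation}
\label{eq:crude}
\|c(s)\|_1\le B/5,\qquad\|\rho(s)\|\le B\qquad\text{(every frame)}.
\end{equation}
For a sound frame, \eqref{eq:mir} gives $|c_i(s)|\le h(m_i)+h(-m_i)\le3+2\epsilon\|m_i\|$. Hence
\begin{equation}
\label{eq:sound}
\|c(s)\|_\infty\le4,\qquad\|\rho(s)\|\le12d\tau\le\lambda/k\qquad\text{(sound frames)}.
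\end{equation}

\subsection{Proposal, Tilt and Correction}

\paragraph{The proposal.}
Define the linear map $z(\cdot)$ by $z_i(\theta)=\ip{\theta}{\Delta_i}$. For $z\in[-2,2]^d$, let $\omega_{it}\in\{-4,4\}$ be independent with mean $z_i$, where $i\le d$ and $t\le N$. Thus $\omega_{it}=4$ with probability $\frac12+\frac{z_i}8\in[\frac14,\frac34]$. Let $g$ and $g'$ be independent and uniform on $[-1/k,1/k]^d$. Put
\[
W_i=\frac1N\sum_{t=1}^N\omega_{it},\qquad Y=W+g+g',
\]
and write $\E_z$ for expectation under this law. Always $\|Y\|_\infty\le5$. For $z=z(\theta)$ we can sample $Y$ exactly: to generate $\omega_{it}$, draw $X^\pm$ from urn $s_i^\pm$ and output $4$ with probability $\frac12+\frac18\ip{\theta}{X^+-X^-}$.

The \emph{proposed urn} is $S(Y)$, where $S(y)=[\sum_iy_im_i]$. We abbreviate $c(S(y))$ and $\rho(S(y))$ to $c^y$ and $\rho^y$. Define
\[
\psi(y)=\sup_{s\in\Sph}\ip{y}{c(s)},\qquad\Psi(z)=\E_z\ip{Y}{c^Y}.
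\]
If $\|y\|_\infty\le5$, then $\|\sum_iy_im_i\|\le B$. Applying \eqref{eq:mir} to this vector and using $\epsilon B\le\lambda$ gives
\begin{equation}
\label{eq:approx}
\psi(y)-\lambda\le\ip{y}{c^y}\le\psi(y)\qquad(\|y\|_\infty\le5).
\end{equation}

For a bounded function $F$ on $[-5,5]^d$, the expectation $\E_zF(Y)$ is a polynomial in $z$. Let $Y^{i\pm}$ be $Y$ with $\omega_{i1}$ set to $\pm4$. By symmetry among $\omega_{i1},\dots,\omega_{iN}$,
\begin{equation}
\label{eq:deriv}
\partial_i\,\E_zF(Y)=\frac N8\,\E_z\big[F(Y^{i+})-F(Y^{i-})\big].
\end{equation}
Second derivatives are obtained by fixing a second variable in the same way. In particular,
\begin{equation}
\label{eq:derivbound}
|\partial_i\E_zF(Y)|\le N\sup|F|,\qquad|\partial_i\partial_j\E_zF(Y)|\le N^2\sup|F|.
\end{equation}

\paragraph{The tilt.}
Let $r_y=\ip{\theta}{\rho^y}$ be the agent's value for the residual of urn $S(y)$. Define
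\[
f(r)=\frac q{2\lambda}(r+\alpha\lambda)^2+\frac\gamma2(r+2B)^2,
\qquad\text{so that}\qquad
f'(r)=q\Big(\alpha+\frac r\lambda\Big)+\gamma(r+2B).
\]
The proposal is accepted with probability $f'(r_Y)$. For a typical frame this is close to $\alpha$, but it depends steeply on the residual. The factor $q$ suppresses the first term when the frame is unsound. The second term keeps the probability positive in that case.

\paragraph{The correction.}
For $z=z(\theta)$, define
\begin{align}
\Gamma_i&=q\alpha\,\partial_i\Psi(z)+\partial_i\E_z[f(r_Y)]-\E_z[f'(r_Y)\,c_i^Y],\label{eq:gamma}\\
\beta_i&=\frac12+\frac{z_i}{16}+\frac{\alpha d}\delta\,\Gamma_i.\notag
\end{align}
In the middle term of \eqref{eq:gamma}, the derivative acts only on the law of $Y$. The report $\theta$ inside $r_Y$ is held fixed.

\begin{algorithm}[ht]
\caption{The selection rule (with parameter $\delta$)}
\label{alg:rule}
\begin{algorithmic}[1]
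\State \textbf{input:} a report $\theta\in\Ball$ and sample access to the urns.
\State Find a frame by Algorithm~\ref{alg:frame}, which does not use $\theta$.
\State Draw $Y$ with $z=z(\theta)$.
\State With probability $\alpha$, flip an $f'(r_Y)$-coin. Output $S(Y)$ on heads and $s_0$ on tails.
\State Otherwise, draw $i$ uniformly and flip a $\beta_i$-coin. Output $s_i^+$ on heads and $s_i^-$ on tails.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\paragraph{Proof overview.} We prove Theorem~\ref{thm:main} in four steps.
\begin{itemize}
\item \emph{Step I:} for a sound frame, $\Psi$ is nearly convex and its gradient is close to $\E_zc^Y$.
\item \emph{Step II:} for every frame, both coins of Algorithm~\ref{alg:rule} can be flipped exactly and efficiently.
\item \emph{Step III:} for every frame, the allocation is the gradient of a convex polynomial.
\item \emph{Step IV:} the loss is $O(\delta)$.
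\end{itemize}

\subsubsection*{Step I: the proposal is nearly incentive compatible in coordinates.}

\begin{lemma}
\label{lem:smooth}
If the frame is sound, then for all $z\in[-2,2]^d$ and all $i$,
\[
|\partial_i\Psi(z)-\E_zc_i^Y|=O(1/k),\qquad\nabla^2\Psi(z)\succeq-O(1/k)\,I.
\]
\end{lemma}
\begin{proof}
Lipschitz constants in this proof refer to the $\ell_1$ norm. By \eqref{eq:sound}, the convex function $\psi$ is $4$-Lipschitz. Let $H(w)=\E\,\psi(w+g+g')$, which is convex. Differentiating an average over $[-1/k,1/k]$ gives $k/2$ times the difference of the endpoint values. We apply this to $g$ and then to $g'$. It follows that $H$ is twice continuously differentiable, its first partial derivatives are $4k$-Lipschitz, and its second partial derivatives are $4k^2$-Lipschitz.

Let $\bar H(z)=\E_zH(W)=\E_z\psi(Y)$. Changing one $\omega_{it}$ moves $W_i$ by $8/N$. So \eqref{eq:deriv} expresses $\partial_i\bar H(z)$ as an average of $\partial_iH$ over points within distance $8/N$ of $W$. Likewise, $\partial_i\partial_j\bar H(z)$ is an average of $\partial_i\partial_jH$ over points within distance $16/N$ of $W$, multiplied by $1-1/N$ when $i=j$. Since $\E_z\|W-z\|_1\le4d/\sqrt N$,
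\begin{align*}
|\partial_i\bar H(z)-\E_z\partial_iH(W)|&\le32k/N,\\
|\partial_i\partial_j\bar H(z)-\partial_i\partial_jH(z)|&\le4k^2\Big(\frac{4d}{\sqrt N}+\frac{16}N\Big)+\frac{4k}N=O(k^{-2}).
\end{align*}
By \eqref{eq:approx} and \eqref{eq:derivbound}, all first and second partial derivatives of $\Psi-\bar H$ have absolute value at most $N^2\lambda=k^{-2}$. Every entry of $\nabla^2\Psi-\nabla^2H$ is thus $O(k^{-2})$, so its operator norm is $O(d/k^2)=O(1/k)$. This proves the second claim.

For the first claim, let $t=k^{-2}$. By \eqref{eq:approx},
\[
\psi(Y\pm te_i)\ge\ip{Y\pm te_i}{c^Y}\ge\psi(Y)-\lambda\pm t\,c_i^Y.
\]
Averaging over $g$ and $g'$ gives
\[
\pm t\,\E[c_i^Y\mid W]\le H(W\pm te_i)-H(W)+\lambda\le\pm t\,\partial_iH(W)+4kt^2+\lambda.
\]
Hence $|\E[c_i^Y\mid W]-\partial_iH(W)|\le4kt+\lambda/t=O(1/k)$. Take expectations and combine this with the bounds on first derivatives above.
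\end{proof}

\subsubsection*{Step II: the coins can be flipped.}

\begin{lemma}
\label{lem:valid}
For every frame, every $\theta\in\Ball$ and every $y$:
\begin{enumerate}
\item[(a)] each of the two terms of $f(r_y)$ is at most $5\lambda$;
\item[(b)] $k^{-49}\le f'(r_y)\le1-1/k$, and $|f'(r_y)-q\alpha|\le2/k$ if the frame is sound;
\item[(c)] $\beta_i\in[1/4,3/4]$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:crude}, $|r_y|\le B$. So the second term of $f$ is at most $\frac92\gamma B^2=\frac92\lambda$, and the second term of $f'$ lies in $[k^{-48},3k^{-48}]$.

Suppose that the frame is sound. Then $|r_y|\le\lambda/k$ by \eqref{eq:sound}. The first term of $f$ is at most $2\lambda$. The first term of $f'$ is nonnegative and within $1/k$ of $q\alpha$. Since $\delta\ge12/k$, parts (a) and (b) follow. Write
\[
\Gamma_i=q\alpha\big(\partial_i\Psi-\E_zc_i^Y\big)+\partial_i\E_z[f(r_Y)]-\E_z\big[(f'(r_Y)-q\alpha)\,c_i^Y\big].
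\]
The first term is $O(1/k)$ by Lemma~\ref{lem:smooth}. The second has absolute value at most $10N\lambda$ by (a) and \eqref{eq:derivbound}. The third has absolute value at most $8/k$.

Suppose that the frame is unsound. Then $q\le\eta$. The first term of $f$ is at most $2\eta B^2/\lambda=2k^{-26}$. The first term of $f'$ has absolute value at most $2\eta B/\lambda=2k^{-52}$. This gives (a) and (b), with $f'(r_y)\le4k^{-48}$. By \eqref{eq:crude} we have $|\ip{Y}{c^Y}|\le B$. So the three terms of \eqref{eq:gamma} have absolute values at most $\eta NB$, $10N\lambda$ and $4k^{-48}B$.

In both cases $|\Gamma_i|=O(1/k)$. Therefore $(d/\delta)|\Gamma_i|\le1/8$ when $C_0$ is large. Since $|z_i|/16\le1/8$, part (c) follows.
\end{proof}

Given $y$, each of the numbers $z_i(\theta)$, $c_i^y$ and $\ip{\theta}{a(S(y))-a(s_0)}$ has an estimator that uses two samples. One test of the frame is an estimator of $q$. By \eqref{eq:decomp},
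\[
r_y=\ip{\theta}{a(S(y))-a(s_0)}-\sum\nolimits_ic_i^y\,z_i(\theta).
\]
Sums and products therefore give estimators of $f(r_y)$ and $f'(r_y)$. Averages, together with \eqref{eq:deriv}, give an estimator of $\beta_i$. All these estimators have range and cost $k^{O(1)}$.

By Lemmas~\ref{lem:coin} and~\ref{lem:valid}, each coin of Algorithm~\ref{alg:rule} can be flipped exactly in expected time $k^{O(1)}$. The frame stays fixed during the flip. For the first coin, $Y$ stays fixed as well. For the second, each copy of the estimator draws its own $Y$.

\subsubsection*{Step III: the allocation has a convex potential.}

Fix the frame, and let $x_F$ be the allocation conditional on it. Then
\[
x_F(\theta)=\alpha\,a(s_0)+\alpha\,\E_z\big[f'(r_Y)\big(a(S(Y))-a(s_0)\big)\big]+\frac\delta d\sum\nolimits_i\big(a(s_i^-)+\beta_i\Delta_i\big).
\]
Put $x_0=\alpha\,a(s_0)+\frac\delta d\sum_i(a(s_i^-)+\Delta_i/2)$, which does not depend on $\theta$. Substitute \eqref{eq:decomp} and the definition of $\beta_i$. The terms $\E_z[f'(r_Y)c_i^Y]\Delta_i$ cancel, leaving
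\[
x_F(\theta)=x_0+\alpha\,\E_z[f'(r_Y)\,\rho^Y]+\sum_i\Big(\alpha^2q\,\partial_i\Psi(z)+\alpha\,\partial_i\E_z[f(r_Y)]+\frac{\delta z_i}{16d}\Big)\Delta_i.
\]
Neither $q$ nor the map $y\mapsto\rho^y$ depends on $\theta$, and $\nabla z_i(\theta)=\Delta_i$. By the chain rule, $x_F=\nabla\Phi_F$ for the polynomial
\begin{equation}
\label{eq:potential}
\Phi_F(\theta)=\ip{\theta}{x_0}+\alpha^2q\,\Psi(z(\theta))+\alpha\,\E_{z(\theta)}\big[f(\ip{\theta}{\rho^Y})\big]+\frac\delta{32d}\|z(\theta)\|^2.
\end{equation}

The last term has curvature proportional to $\|z(v)\|^2$ in direction $v$, and this may vanish for $v\ne0$. We must therefore bound all negative curvature by a multiple of $\|z(v)\|^2$. A bound in terms of $\|v\|^2$ would not suffice, however small its constant. This is why $f$ is a sum of squares.

\begin{lemma}
\label{lem:square}
For each $y$ let $\ell_y$ be an affine function with $\ell_y(\theta)^2\le L$ for all $\theta\in\Ball$. Then, at every $\theta\in\Ball$, the second derivative of $\E_{z(\theta)}[\ell_Y(\theta)^2]$ in direction $v$ is at least $-dN^2L\,\|z(v)\|^2$.
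\end{lemma}
\begin{proof}
Let $\pi_\omega(\theta)$ be the probability of the array $\omega=(\omega_{it})$. The function in question is $\sum_\omega\E_{g,g'}[\pi_\omega(\theta)\,\ell_Y(\theta)^2]$. Fix $\omega$, $g$ and $g'$, and hence $Y$. Let primes denote derivatives in direction $v$, and put $A=(\log\pi_\omega)'$. Then
\[
\frac{(\pi_\omega\ell^2)''}{\pi_\omega}=2\ell'^2+4\ell\ell'A+\ell^2(A^2+A')=2(\ell'+\ell A)^2-\ell^2(A^2-A').
\]
The probability $\pi_\omega$ is a product of factors $\frac12\pm\frac18z_i(\theta)\ge\frac14$, with $N$ factors for each $i$. Hence $|A|\le\frac N2\|z(v)\|_1$ and $0\le-A'\le\frac N4\|z(v)\|^2$. So $0\le A^2-A'\le dN^2\|z(v)\|^2$. Drop the square, multiply by $\pi_\omega$, sum over $\omega$, and average over $g$ and $g'$.
\end{proof}

We now bound the second derivative of each term of \eqref{eq:potential} in direction $v$. The first term is linear. The second contributes at least $-O(1/k)\|z(v)\|^2$. For a sound frame this is Lemma~\ref{lem:smooth}. For an unsound frame, \eqref{eq:derivbound} bounds the operator norm of $q\nabla^2\Psi$ by $\eta\,dN^2B\le1/k$.

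For the third term, $f(\ip{\theta}{\rho^y})$ is a sum of two squares of affine functions of $\theta$. Each is at most $5\lambda$ by Lemma~\ref{lem:valid}(a). By Lemma~\ref{lem:square}, this term contributes at least $-10dN^2\lambda\|z(v)\|^2\ge-(10/k)\|z(v)\|^2$. Adding the fourth term, we obtain
\[
v^\top\nabla^2\Phi_F(\theta)\,v\ \ge\ \Big(\frac\delta{16d}-O(1/k)\Big)\|z(v)\|^2\ \ge\ 0
\]
when $C_0$ is large. So $\Phi_F$ is convex on $\Ball$ for every frame. The law of the frame does not depend on $\theta$. Hence $x=\E\,x_F$ is the gradient of the convex function $\E\,\Phi_F$, and the rule is incentive compatible by Theorem~\ref{thm:rochet}.

\subsubsection*{Step IV: welfare loss.}

By Lemma~\ref{lem:frame}, with probability at least $1-\eta$ the frame is sound and $q\ge1-\eta$. Fix such a frame, and put $\bar y_i=\ip{\theta}{b_i}$. Then $|\bar y_i-z_i(\theta)|\le3\tau$. For every urn $s$, equations \eqref{eq:decomp}, \eqref{eq:sound} and \eqref{eq:approx} give
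\[
\ip{\theta}{a(s)-a(S(Y))}=\ip{\bar y}{c(s)-c^Y}\le\lambda+8\|Y-\bar y\|_1.
\]
Moreover $\E\|Y-\bar y\|_1\le d\,(4/\sqrt N+2/k+3\tau)=O(\delta)$. So the proposed urn has expected value at least $h(\theta)-O(\delta)$.

Given $Y$, the proposal is output with probability at least $\alpha(q\alpha-2/k)\ge1-3\delta$. Any other output, and any other frame, loses at most $2$. The total loss is $O(\delta)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Dominant-Strategy Black-box Reductions}
\label{sec:reductions}

\subsection{Many Agents and Implicit Payments}

Now there are $n$ agents, and agent $i$ has value $\ip{\theta_i}{X}$ for the common outcome $X$. Features may be specific to one agent or shared by several.

\begin{theorem}
\label{thm:multi}
Let types and outcomes lie in $\Ball$, let $\delta\in(0,1)$, and let the instance be $\epsilon$-MIR with $\epsilon\le(\delta/(Cnd))^{48}$. There is a truthful mechanism with expected welfare at least $h(\sum_i\theta_i)-\delta$, whose expected number of samples and operations is polynomial in $n$, $d$ and $1/\delta$. Expected payments are nonnegative. A truthful agent whose values are nonnegative has nonnegative expected utility.
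\end{theorem}
\begin{proof}
Run the rule of Theorem~\ref{thm:main}, with loss $\delta/n$, on the average report $\bar\theta$. This gives the welfare bound. Let $\Phi$ be a potential of the rule, and let $X$ be the outcome.

Payments are computed implicitly, as in \citet{APTT04} and \citet{DHKN21}. For each $i$, draw $t$ uniformly from $[0,1]$, run the rule on $\bar\theta-t\theta_i/n$, and take a sample $X^i$ from the selected urn. Charge agent $i$ the amount $\ip{\theta_i}{X-X^i}$. Its expectation is
\[
\ip{\theta_i}{x(\bar\theta)}-n\big(\Phi(\bar\theta)-\Phi(\bar\theta-\theta_i/n)\big),
\]
which is nonnegative by convexity.

Suppose that agent $i$ has type $\theta_i$, and that a misreport moves the average from $\bar\theta$ to $\bar\theta'$. Her expected utility is
\[
n\big(\Phi(\bar\theta')+\ip{\bar\theta-\bar\theta'}{x(\bar\theta')}\big)-n\,\Phi(\bar\theta-\theta_i/n).
\]
By the subgradient inequality, this is largest at $\bar\theta'=\bar\theta$. Her truthful utility is $\E\ip{\theta_i}{X^i}$, which proves the last claim.
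\end{proof}

\subsection{Approximation Schemes and Relaxations}

Consider a problem in which each feasible \emph{plan} induces a distribution over outcomes in $\Ball$. A plan may be an adaptive policy. Let $\OPT(\theta)$ be the supremum over plans of the expected value for weights $\theta$. An \emph{additive approximation scheme} takes any $s\in\Sph$ and $\epsilon>0$, and returns a random plan with expected value at least $\OPT(s)-\epsilon$. Both finding the plan and simulating it must take time polynomial in the input size and $1/\epsilon$.

\begin{corollary}
\label{cor:scheme}
A problem with an additive approximation scheme has a truthful mechanism, for types in $\Ball$, whose expected welfare is within $\delta$ of optimal. Its expected running time is polynomial in the input size, $n$, $d$ and $1/\delta$.
\end{corollary}
\begin{proof}
Run with accuracy $\epsilon$, the scheme defines an $\epsilon$-MIR instance with $h(y)\ge\OPT(y)-\epsilon\|y\|$. Apply Theorem~\ref{thm:multi} with $\delta/2$ in place of $\delta$.
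\end{proof}

For example, sparse sampling \citep{KMN02} gives such a scheme for Markov decision processes with a simulator, a constant horizon, polynomially many actions and an arbitrary state space.

The scheme must accept weights of both signs. In two common cases, nonnegative weights suffice. If the features always have the same sum, add a multiple of the all-ones vector to $s$. If features are nonnegative and can be discarded, run the scheme on the positive part of $s$ and discard the other features.

The next corollary applies to algorithms that may be far from optimal. In the setting of \citet{LS11}, the set $P$ is a linear relaxation scaled down by the approximation factor.

\begin{corollary}
\label{cor:relax}
Let $P\subseteq\Ball$ be a nonempty compact convex set over which linear functions can be maximized in polynomial time. Suppose that $\ip{s}{a(s)}\ge\max_{p\in P}\ip sp$ for all $s\in\Sph$. Then, for types in $\Ball$, there is a truthful mechanism with expected welfare at least $\max_{p\in P}\ip{\sum_i\theta_i}{p}-\delta$. Its expected number of samples and operations is polynomial in the input size, $n$, $d$ and $1/\delta$.
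\end{corollary}
\begin{proof}
We build new urns by the approachability argument of \citet{Blackwell56}; see \citet{KFB14} for a related decomposition method. Given $s$, let $p(s)$ maximize $\ip s\cdot$ over $P$, and put $R_0=0$. For $t=1,\dots,T$, draw $X_t$ from urn $s_t=[R_{t-1}]$ and put $R_t=R_{t-1}+p(s)-X_t$. The new urn $s$ runs this procedure and returns a fresh draw from $s_t$, for a uniformly random $t$.

By assumption, $\ip{R_{t-1}}{p(s)-X_t}$ has nonpositive conditional expectation. So $\E\|R_T\|^2\le4T$. The new urn has mean $p(s)-\E R_T/T$, which is within $2/\sqrt T$ of $p(s)$. The new instance is therefore $(4/\sqrt T)$-MIR. Apply Theorem~\ref{thm:multi} with $\delta/2$ and a polynomially large $T$.
\end{proof}

\subsection{Multiplicative Approximation for Packing Problems}

A \emph{stochastic packing problem} has outcomes in $[0,1]^d$ and unbounded types in $\R_{\ge0}^d$, and satisfies two conditions. Any plan can be modified to set a chosen set of features to zero (\emph{free disposal}). For each $j$, a known plan has the deterministic outcome $e_j$ (\emph{feasible singletons}). A binary packing problem has this form once the variables that are always zero are deleted.

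\begin{corollary}
\label{cor:packing}
Suppose that a stochastic packing problem has a randomized algorithm that, for nonnegative weights, finds a plan with expected value at least $(1-\epsilon)\OPT$. Suppose that finding and simulating the plan take time polynomial in the input size and $1/\epsilon$. Then there is a truthful mechanism with expected welfare at least $(1-\delta)\OPT$, and expected running time polynomial in the input size, $n$, $d$ and $1/\delta$.
\end{corollary}
\begin{proof}
Let $\delta'=(\delta/(8d))^2$. Scale the features by $1/\sqrt d$, extend the algorithm to signed weights by free disposal, and apply Theorem~\ref{thm:main}. In the original units we obtain an allocation $x$ with a potential $\Phi$, normalized by $\Phi(0)=0$, such that $\ip\theta{x(\theta)}\ge\OPT(\theta)-\delta'$ for all nonnegative $\theta\in\Ball$.

For $\theta$ in the simplex $\Sigma=\{\theta\ge0:\|\theta\|_1=1\}$, define
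\[
p(\theta)=\ip\theta{x(\theta)}-\Phi(\theta)=\int_0^1\ip\theta{x(\theta)-x(t\theta)}\,dt.
\]
The integrand is nonnegative by convexity, and is at most $\min(1,\delta'/t)\le\sqrt{\delta'/t}$. So $0\le p(\theta)\le\delta/(4d)$. Two runs of the rule, each followed by one sample, give an estimator of $p(\theta)$ with range $[-1,1]$.

Normalize the sum of the reports to a point $\theta\in\Sigma$, using a fixed point of $\Sigma$ if the sum is zero. With probability $1-\delta$, run the rule on $\theta$. Otherwise draw $j$ uniformly, and use Lemma~\ref{lem:coin} to flip a coin of bias $\frac12-(1-\delta)\,d\,p(\theta)/\delta\in[\frac14,\frac12]$. Output $e_j$ on heads and $0$ on tails. The expected outcome is
\[
\tilde x(\theta)=(1-\delta)\big(x(\theta)-p(\theta)\mathbf 1\big)+\frac\delta{2d}\mathbf 1.
\]
For $\theta,\theta'\in\Sigma$ we have $\ip\theta{\tilde x(\theta')}=(1-\delta)(\ip\theta{x(\theta')}-p(\theta'))+\frac\delta{2d}$. By the subgradient inequality this is largest at $\theta'=\theta$, where it is at least
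\[
(1-\delta)\Big(\OPT(\theta)-\delta'-\frac\delta{4d}\Big)+\frac\delta{2d}\ge(1-\delta)\,\OPT(\theta).
\]
So $\tilde x$ exactly maximizes reported welfare over its range, and VCG payments make it truthful. To implement them in expectation, charge each agent the others' reported value for a simulated outcome without her, minus their reported value for the actual outcome.
\end{proof}

\section{Limits of Black-box Selection Rules}
\label{sec:lower}

Theorem~\ref{thm:main} bounds only the expected number of samples, and it needs $\epsilon$ to be polynomially small in $d$. We show that neither feature can be removed. Assume $d\ge3$.

\begin{theorem}
\label{thm:budget}
Let $\epsilon>0$ be arbitrary. Suppose that a selection rule never draws more than $Q$ samples, and that on every $\epsilon$-MIR instance it is incentive compatible and has loss at most $1/10$. Then $Q+1\ge\frac1{60}\,e^{(d-1)/3200}$.
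\end{theorem}

\begin{theorem}
\label{thm:accuracy}
Let $\epsilon\in(0,1]$. Suppose that on every $\epsilon$-MIR instance a selection rule is incentive compatible, has loss at most $1/10$, and draws at most $Q$ samples in expectation on each report. Then $Q+1\ge\frac\epsilon{100}\exp\big((d-1)\epsilon^4/2^{15}\big)$.
\end{theorem}

\subsection{Gluing Two Instances}

Both proofs use an instance that looks different from two nearby rays of reports. Hiding structure from a query algorithm by concentration is a standard device; see \citet{CIL12}, \citet{SV15} and \citet{GLT19}.

Fix a rule, and write $x^I$ for its allocation on instance $I$. For $u\in\Sph$, define
\[
U(I,u)=\int_0^1\ip u{x^I(tu)}\,dt.
\]
Suppose that $h(u)=1$ and the loss is at most $1/10$. Then the integrand is at least $\max\{-1,\,1-\frac1{10t}\}$, and so
\begin{equation}
\label{eq:gain}
U(I,u)\ge\frac9{10}-\frac{\ln20}{10}>0.6.
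\end{equation}
If the rule is incentive compatible on $I$, the integral of $x^I$ around any triangle vanishes. (\citet{AK14} call such a condition vortex-freeness.) For the triangle $0,u,w$ it reads
\begin{equation}
\label{eq:triangle}
U(I,u)-U(I,w)=\int_0^1\ip{u-w}{x^I(w+t(u-w))}\,dt.
\end{equation}

Fix $\nu\in(0,1)$ and an acute angle $\varphi$ with $0<\sin\varphi\le1/4$. Put $\kappa=\frac12\nu\sin\varphi$. Let $(u,w)$ be a uniformly random pair of unit vectors at angle $\varphi$, and define the unit vectors
\[
u'=\frac{w-u\cos\varphi}{\sin\varphi},\qquad w'=\frac{u-w\cos\varphi}{\sin\varphi}.
\]
Let $I(\cdot)$ and $J(\cdot)$ be families of instances indexed by unit vectors. Call them \emph{compatible} if $I(u)$ and $J(w)$ have the same urn $s$ whenever $|\ip su|\le\nu$ and $|\ip sw|\le\nu$. The \emph{glued instance} $G(u,w)$ takes urn $s$ from $J(w)$ if $|\ip s{w'}|\le\kappa$, and from $I(u)$ otherwise.

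\begin{lemma}
\label{lem:glue}
Let $I$ and $J$ be compatible. Suppose that the rule draws at most $Q$ samples in expectation on each of their members and each report, and that \eqref{eq:triangle} holds for every glued instance $G(u,w)$. Then
\[
\E\,U(I(u),u)\le\E\,U(J(w),w)+1.04\sin\varphi+8(Q+1)\,e^{-(d-1)\kappa^2/2}.
\]
\end{lemma}
\begin{proof}
We have $u\sin\varphi=w'+u'\cos\varphi$ and $w\sin\varphi=u'+w'\cos\varphi$. So if $|\ip s{u'}|$ and $|\ip s{w'}|$ are at most $\kappa$, then $|\ip su|$ and $|\ip sw|$ are at most $\nu$. By compatibility, $G$ agrees with $I(u)$ on the whole slab $|\ip s{u'}|\le\kappa$. By definition, it agrees with $J(w)$ on the slab $|\ip s{w'}|\le\kappa$.

Condition on $u$, and run the rule on $I(u)$ with report $tu$. This run is independent of $u'$, which is uniform on the unit sphere of $u^\perp$. A fixed unit vector lies outside the slab of $u'$ with probability at most $2e^{-(d-1)\kappa^2/2}$ \citep[Lemma~2.2]{Ball97}. The run uses at most $Q+1$ urns in expectation, counting its output. So it leaves the slab with probability at most $p=2(Q+1)e^{-(d-1)\kappa^2/2}$. Otherwise it coincides with a coupled run on $G$. Hence $\E\,U(G,u)\ge\E\,U(I(u),u)-2p$. In the same way, $\E\,U(G,w)\le\E\,U(J(w),w)+2p$.

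Finally, \eqref{eq:triangle} gives $U(G,u)-U(G,w)\le\|u-w\|\le\tan\varphi\le1.04\sin\varphi$.
\end{proof}

\subsection{A Fixed Sample Budget}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Take $\nu=1/5$ and $\sin\varphi=1/4$, so that $\kappa=1/40$. In $I(u)$, urn $s$ always yields $s$. This instance is $0$-MIR and satisfies \eqref{eq:gain}. For $\zeta\in[0,1]$, let $J_\zeta(w)$ be the same instance, except that each urn with $|\ip sw|>\nu$ is \emph{damaged}: it yields $0$ with probability $\zeta$, and $s$ otherwise. The families $I$ and $J_\zeta$ are compatible. Let $G_\zeta$ be the glued instance.

In $G_\zeta$ we have $\ip s{a(s)}\ge1-\zeta$ for all $s$, so $G_\zeta$ is $\zeta$-MIR. Thus \eqref{eq:triangle} holds for $G_\zeta$ whenever $\zeta\le\epsilon$.

Generate a run on $G_\zeta$ from $Q+1$ independent $\zeta$-coins, one for each sample and one for the final outcome. A coin is consulted only if the corresponding urn is damaged. Given these coins, the run does not depend on $\zeta$. Both sides of \eqref{eq:triangle} are therefore polynomials in $\zeta$. They agree on an interval, so they also agree at $\zeta=1$.

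We may now apply Lemma~\ref{lem:glue} to $I$ and $J_1$. Every outcome of $J_1(w)$ has inner product at most $1/5$ with $w$, so $U(J_1(w),w)\le1/5$. Hence
\[
0.6\le0.2+0.26+8(Q+1)\,e^{-(d-1)/3200},
\]
and the bound follows.
\end{proof}

\subsection{Insufficient Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Let $L=\lceil3/\epsilon\rceil$ and $\nu=1/L$, so that $\epsilon/4\le\nu\le\epsilon/3$. Take $\sin\varphi=\nu/4$, so that $\kappa=\nu^2/8$. For $j=0,\dots,L$, let urn $s$ of $I_j(u)$ yield $j\nu u$ if $\ip su>\nu$, and $0$ otherwise. Each of these instances is $\nu$-MIR, and $I_j$ is compatible with $I_{j-1}$.

Consider the instance glued from $I_j(u)$ and $I_{j-1}(w)$. Its outcomes are among $0$, $X=j\nu u$ and $X'=(j-1)\nu w$, and $\|X-X'\|\le2\nu$. The value $\ip s{a(s)}$ is at least $\max\{0,\ip sX\}-\nu$ or at least $\max\{0,\ip s{X'}\}-\nu$, according to which family supplies urn $s$. So the glued instance is $3\nu$-MIR, hence $\epsilon$-MIR, and \eqref{eq:triangle} holds for it.

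Let $U_j=\E\,U(I_j(u),u)$. Then $U_0=0$, and $U_L>0.6$ by \eqref{eq:gain}. Summing Lemma~\ref{lem:glue} over $j=1,\dots,L$ gives
\[
0.6\le0.26+8L(Q+1)\,e^{-(d-1)\nu^4/128}.
\]
Substituting $\nu=1/L\ge\epsilon/4$ gives the bound.
\end{proof}

\section{Summary and Future Directions}

For bounded linear values, an algorithm that accepts weights of either sign and is maximal-in-range up to a small inverse polynomial error can be made exactly truthful in expected polynomial time. Sample access to its outcomes is enough. In the black-box model, both the inverse polynomial accuracy and the absence of a polynomial worst-case sample bound are necessary. The result has two limitations.

\begin{itemize}
\item \emph{The assumption on the algorithm.} Our incentive and running time guarantees rely on the instance being $\epsilon$-MIR. The Bayesian reduction of \citet{DHKN21} applies to every algorithm, and is not a special case of ours.
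\item \emph{Large exponents.} For constant loss, accuracy of order $d^{-48}$ suffices and accuracy $d^{-c}$ with $c<1/4$ does not. We do not know the right exponent.
\end{itemize}

Two further questions remain open. Does Theorem~\ref{thm:main} hold for algorithms that accept only nonnegative weights, when there is no free disposal? Does the lower bound for fixed sample budgets persist for packing problems, where a mechanism may also discard features and use singletons?

\begin{thebibliography}{99}

\bibitem[Archer and Kleinberg(2014)]{AK14}
A.~Archer and R.~Kleinberg. Truthful germs are contagious: A local-to-global characterization of truthfulness. \emph{Games and Economic Behavior}, 86, 2014.

\bibitem[Archer et~al.(2004)]{APTT04}
A.~Archer, C.~Papadimitriou, K.~Talwar, and \'E.~Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. \emph{Internet Mathematics}, 1(2), 2004.

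\bibitem[Awerbuch and Kleinberg(2008)]{AK08}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Ball(1997)]{Ball97}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Blackwell(1956)]{Blackwell56}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1), 1956.

\bibitem[Cai et~al.(2021)]{COVZ21}
Y.~Cai, A.~Oikonomou, G.~Velegkas, and M.~Zhao. An efficient $\varepsilon$-BIC to BIC transformation and its application to black-box reduction in revenue maximization. In \emph{SODA}, 2021. arXiv:1911.10172.

\bibitem[Chawla et~al.(2012)]{CIL12}
S.~Chawla, N.~Immorlica, and B.~Lucier. On the limits of black-box reductions in mechanism design. In \emph{STOC}, 2012.

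\bibitem[Dughmi and Roughgarden(2014)]{DR14}
S.~Dughmi and T.~Roughgarden. Black-box randomized reductions in algorithmic mechanism design. \emph{SIAM Journal on Computing}, 43(1), 2014.

\bibitem[Dughmi et~al.(2011a)]{DRY11}
S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In \emph{STOC}, 2011. arXiv:1103.0040.

\bibitem[Dughmi et~al.(2011b)]{DRVY11}
S.~Dughmi, T.~Roughgarden, J.~Vondr\'ak, and Q.~Yan. An approximately truthful-in-expectation mechanism for combinatorial auctions using value queries. arXiv:1109.1053, 2011.

\bibitem[Dughmi et~al.(2021)]{DHKN21}
S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{Journal of the ACM}, 68(2), 2021. arXiv:1703.04143.

\bibitem[Elbassioni et~al.(2016)]{EMR16}
K.~Elbassioni, K.~Mehlhorn, and F.~Ramezani. Towards more practical linear programming-based techniques for algorithmic mechanism design. \emph{Theory of Computing Systems}, 59(4), 2016.

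\bibitem[Gergatsouli et~al.(2019)]{GLT19}
E.~Gergatsouli, B.~Lucier, and C.~Tzamos. The complexity of black-box mechanism design with priors. In \emph{EC}, 2019. arXiv:1906.10794.

\bibitem[Huber(2016)]{Huber16}
M.~Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combinatorics, Probability and Computing}, 25(4), 2016.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Keane and O'Brien(1994)]{KO94}
M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4(2), 1994.

\bibitem[Kearns et~al.(2002)]{KMN02}
M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.

\bibitem[Kraft et~al.(2014)]{KFB14}
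D.~Kraft, S.~Fadaei, and M.~Bichler. Fast convex decomposition for truthful social welfare approximation. In \emph{WINE}, 2014.

\bibitem[Lavi and Swamy(2011)]{LS11}
R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58(6), 2011.

\bibitem[Nacu and Peres(2005)]{NP05}
\c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15(1A), 2005.

\bibitem[Paes Leme and Niazadeh(2026)]{PN26}
R.~Paes Leme and R.~Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.

\bibitem[Rochet(1987)]{Rochet87}
J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2), 1987.

\bibitem[Singer and Vondr\'ak(2015)]{SV15}
Y.~Singer and J.~Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. In \emph{NIPS}, 2015.

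\end{thebibliography}
\end{document}
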